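\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{How Many A/B Tests Does an Eval Need?\\
Minimax Risk of Shipping Gates up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A team that wants to ship on offline evals must first learn from A/B tests
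which eval results are safe. We determine how well this can be done on a given
budget, with no model linking the eval to the outcome. Changes fall into
finitely many profiles, each with a known frequency and a known, arbitrary law
for the eval output. Tests are run on changes of known profile and have normal
errors of known size. Within a profile, true online effects need only have a
bounded density. For every such eval, the minimax excess risk of a learned
ship/test/kill gate equals the value of an explicit convex--concave program, up
to constants that depend only on the risk level and the density bound. The
program uses no online data. Its solution gives a list of tests drawn in
advance and a linear estimator, and choosing tests from earlier results gains
at most a constant factor in the worst case. For gates that maximize the
expected effect, a second-moment bound suffices and the upper and lower bounds
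differ by a factor of 30. For those gates and a fixed test size, we also show
that the optimal regret under arbitrary drift is, up to constants, that of the
worst stationary class. The lower bounds adapt the truncation proof of
Grothendieck's inequality, which avoids all dependence on dimension.
\end{abstract}

\section{Introduction}

An offline eval is cheap to rerun, while an A/B test uses traffic and time.
Teams therefore want a gate that reads the eval and decides whether to ship a
change, kill it, or test it. Schultzberg \cite{source} identifies what such a
gate has to learn, namely the probability that the true online effect has the
wrong sign given the eval result. He derives the gate under a bivariate normal
model for one eval score and one outcome. He names weaker distributional
assumptions as the main open problem, and also leaves open the effect of
distribution shift and the choice of audit rate.

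Without a parametric model, the central question is cost. An eval may report
one score, hundreds of grader verdicts, or a judge's full transcript, and
these cannot all need the same number of A/B tests. Two kinds of noise also
pull in opposite directions. Eval noise smooths the function that the gate
must learn, which makes learning easier. Outcome noise hides the sign of each
true effect, which makes it harder. We give one formula that accounts for
both. It applies to each eval separately and at every budget, and it can be
evaluated before any A/B test is run.

\paragraph{Contributions.}
All results assume that the law of the eval is known and that tested changes
have known eval profiles (Section~\ref{sec:setup}). First, we characterize the
minimax excess risk of a learned gate up to constants that do not depend on
the eval, the number of profiles, or the budget (Theorem~\ref{thm:main}). The
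lower bound covers adaptive testing, including tests that are extended after a
look at their data. Second, we evaluate the formula in several cases. These
show how judge noise reduces the number of tests needed and how the choice of
test sizes moves the rate from logarithmic to nearly parametric
(Section~\ref{sec:cases}). Third, we drop exchangeability. For gates that
maximize the expected effect and a fixed test size, uniformly random audits
attain the minimax regret under arbitrary drift up to constants
(Theorem~\ref{thm:drift}).

\paragraph{Relation to prior work.}
Trial-level surrogacy is usually assessed through a normal model or through
the covariance of true effects \cite{daniels,buyse,bibaut,source}. Our problem
is closer to estimating a linear image of a vector in a cube. Linear
estimators are minimax up to a constant for the vector itself under squared
loss \cite{dlm}, and for a single linear functional \cite{donoho}. The closest
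general result we know is that of Juditsky and Nemirovski \cite{jn}. It covers
arbitrary linear images and a class of losses that includes $\ell_1$, for a
fixed Gaussian observation scheme and up to logarithmic factors. Their
observation schemes are more general than ours. We use the fact that an A/B
test concerns one change to remove the logarithms. We also allow adaptive
designs and bound the loss of the decision, which can be smaller than the
estimation error. Hu, Peale, and Reingold \cite{hpr} characterize a related
learning problem by metric entropy, up to factors that depend on the accuracy.

Several ingredients are borrowed. Clipping a Gaussian vector and absorbing the
remainder is a standard proof of Grothendieck's inequality
\cite[Section~3.5]{vershynin}. Our optimality condition for designs is of
Kiefer--Wolfowitz type \cite{kw}. Fourier inversion of normal noise and its
logarithmic rates are classical \cite{fan}. Multilevel estimation of a sign
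probability with adaptive sample sizes is due to Giles and Haji-Ali
\cite{gha}, and related functionals are studied in \cite{wang}. Both papers
concern a single population with no eval. The use of two noisy views of an
object to limit the dimension of a regression appears in \cite{kf,zhai}. The
drift rule combines label-efficient prediction \cite{cls} with adaptive
gradient steps \cite{zinkevich,dhs}.

\section{Gates, Evals, and A/B Tests}
\label{sec:setup}

\subsection{What is known offline}
Rerunning an eval on a fixed change produces a random output $X$. We call the
law of that output the \emph{profile} of the change. For the scalar eval of
\cite{source} at a fixed precision, the profile is the true eval effect. We
write $\tau$ for the true online effect.

\begin{assumption}[Known eval]\label{a:eval}
The intervention class has $m<\infty$ profiles with known frequencies $p_i>0$.
Given profile $i$, the output $X$ has a known density $K_i$ with respect to a
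$\sigma$-finite measure $\mu$, the effect $\tau$ has an unknown law $Q_i$, and
$X$ and $\tau$ are independent.
\end{assumption}

The output space is arbitrary, and judge bias is simply part of $K_i$. The
pair $(p,K)$ concerns eval runs only, and we do not charge for learning it.
The number of profiles may be enormous, since none of the constants in
Theorem~\ref{thm:main} depends on it. Write $\bar K=\sum_ip_iK_i$ for the
marginal density of $X$.

\subsection{What a learned gate should achieve}
A gate maps $X$ to an action, possibly at random. We use two losses. The
\emph{sign loss} charges $1\{\tau\le0\}$ for a ship, $1\{\tau>0\}$ for a kill,
and a fixed $\alpha\in(0,1/2)$ for a test. Its optimal gate ships where
$\Prob(\tau\le0\mid X)\le\alpha$, kills where $\Prob(\tau>0\mid X)\le\alpha$,
and tests elsewhere \cite{chow}. This is the oracle gate of \cite{source}. The
\emph{value loss} has two actions, and charges $-\tau$ for a ship and $0$ for
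a kill. Its optimal gate maximizes the expected effect of what is shipped.

The \emph{excess risk} $\cE$ of a gate is its expected loss on a new change
minus that of the optimal gate. Under the sign loss, every set $A$ of eval
outputs satisfies
\begin{equation}
\Prob(\tau\le0,\ \text{ship},\ X\in A)\le\alpha\,\Prob(\text{ship},\ X\in A)+\cE,
\label{eq:region}
\end{equation}
because the optimal conditional loss never exceeds $\alpha$. A small excess
risk therefore limits false ships in all regions at once. It also rules out a
gate that stays safe by testing changes it could clearly have decided.

\begin{assumption}[Online effects]\label{a:effects}
Under the sign loss, each $Q_i$ has a density bounded by a known $B$. Under
the value loss, each $Q_i$ has second moment at most $1$.
\end{assumption}

Nothing ties the laws of different profiles together. Ceilings, thresholds,
latent mixtures, and a collapse of the relationship at high eval scores are
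all allowed.

\subsection{What the tests measure}

\begin{assumption}[Test errors]\label{a:test}
The team can draw fresh, independent changes of a chosen profile. A
measurement of a change returns $Y=\tau+sZ$, where $s>0$ is known and $Z$ is a
new standard normal variable.
\end{assumption}

A learning procedure chooses measurements one at a time, using earlier results
and its own randomness. It then stops and returns a gate. We consider two ways
to limit it.

With \emph{fixed-size tests}, each change is measured once. There is a finite
menu of tests $e$, each with a profile $i(e)$ and a standard error $s_e$. A
procedure is feasible if its vector $\nu=(\nu_e)$ of expected test counts lies
in a given nonempty compact convex set $\cN$ of nonnegative vectors, for every
allowed $Q=(Q_i)$. For example, $\cN=\{\nu\ge0:\sum_ec_e\nu_e\le n\}$ is a
budget with positive costs $c_e$. Caps on particular profiles fit the same
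form.

With \emph{extendable tests}, a change may be measured again at any time. We
choose units so that every measurement has $s=1$. A procedure is feasible if
it makes at most $n$ measurements in expectation, for every allowed $Q$.

In either case the quantity of interest is the minimax excess risk
\[
R^*=\inf_{\text{feasible procedures}}\ \sup_Q\ \E[\cE].
\]

\section{From a Least Favorable Normal Model to a Shipping Rule}
\label{sec:main}

\subsection{The program}
Let $u(Q_i)$ be the expected loss of shipping a change of profile $i$. It is
$Q_i(\tau\le0)$ under the sign loss and $-\int\tau\,dQ_i$ under the value
loss. The optimal gate depends on $Q$ only through
\[
U(x)=\sum_ip_iK_i(x)\,u(Q_i).
\]
A sign probability depends on the law of $\tau$ at every resolution near zero.
We therefore split it into levels $j=0,\dots,J$, where level $j$ concerns
resolution $2^{-j}$ and contributes at most a constant times $2^{-j}$. A mean
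needs only level $0$. Vectors and matrices below are indexed by pairs $(i,j)$.
The eval enters through the vectors
\[
k(x)_{ij}=2^{-j}p_iK_i(x).
\]
The tests enter through the set $\cD$ of nonnegative diagonal matrices in
Table~\ref{tab:settings}. The diagonal entry $D_{ij}$ is the information that
a design collects on profile $i$ at level $j$.

\begin{table}[ht]
\centering
\caption{The three settings. In Settings I and II,
$D(\nu)_{ij}=\sum_{e:\,i(e)=i}\nu_eI_j(s_e)$.}
\label{tab:settings}
\begin{tabular}{@{}lllll@{}}
\toprule
Setting & Loss & Tests & Design set $\cD$ & Information per test\\
\midrule
I & value & fixed-size & $\{D(\nu):\nu\in\cN\}$ & $I_0(s)=1/(1+s^2)$, $J=0$\\
II & sign & fixed-size & $\{D(\nu):\nu\in\cN\}$ & $I_j(s)=2^{-j}\exp(-4^js^2)$\\
III & sign & extendable & $\{D:\sum_{i,j}4^jD_{ij}\le n\}$ & \\
\bottomrule
\end{tabular}
\end{table}

Let $\cS$ be the set of positive semidefinite matrices with diagonal entries
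at most $1$. For $\Sigma\in\cS$ put $\Sigma_D=\Sigma(\Id+D\Sigma)^{-1}$. This
is the posterior covariance of a normal vector with prior covariance $\Sigma$
after normal measurements of precision $D$. Define
\begin{equation}
F(D,\Sigma)=\int\sqrt{k(x)^\top\Sigma_D\,k(x)}\;d\mu(x),\qquad
V_J=\min_{D\in\cD}\ \max_{\Sigma\in\cS}\ F(D,\Sigma).
\label{eq:program}
\end{equation}
Thus $V_J$ is an average posterior standard deviation, under the best design
and the least favorable normal model. The function $F$ is convex in $D$ and
concave in $\Sigma$ (Lemma~\ref{lem:saddle}). In Setting I put $V=V_0$. In the
other settings put $V=\lim_JV_J$. The limit exists because $V_J\le2$, and
padding $\Sigma$ with zeros shows that $V_J$ is nondecreasing.

\begin{theorem}[Minimax risk of a learned gate]\label{thm:main}
Suppose Assumptions~\ref{a:eval}--\ref{a:test} hold.
\begin{enumerate}
\item In Setting I, $V/30\le R^*\le V$.
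\item In Settings II and III there are constants $c,C>0$, depending only on
$\alpha$ and $B$, such that $cV_J\le R^*\le C(V_J+2^{-J})$ for every $J$. In
particular,
\[
cV\le R^*\le CV.
\]
\end{enumerate}
The upper bounds hold for procedures in which no test depends on the result of
a test of another change.
\end{theorem}

\noindent\emph{Proof.} Appendices~\ref{app:saddle}--\ref{app:main}.

Theorem~\ref{thm:main} turns the planning of a validation study into an
offline calculation. A budget suffices for excess risk $\varepsilon$ if
$V<\varepsilon/C$. No feasible procedure guarantees that excess risk if
$V>\varepsilon/c$.

\subsection{The rule}
Let $(D_*,\Sigma_*)$ be a saddle point of $F$ and put
$\Gamma=(\Sigma_*)_{D_*}$. The procedure draws a random list of tests with
total information $D_*$. It converts each result to a score at each level the
test serves and adds the scores into a vector $S$ (Appendix~\ref{app:upper}).
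It then estimates $U$ by
\begin{equation}
\hat U(x)=k(x)^\top\Gamma S
\label{eq:rule}
\end{equation}
and takes the action with the smallest estimated loss. Under the sign loss it
ships if $\hat U\le\alpha\bar K$ and kills if $\hat U\ge(1-\alpha)\bar K$.
Equation~\eqref{eq:rule} has the form of a normal posterior mean. A normal
working model thus remains useful for non-normal effects, provided its
covariance comes from \eqref{eq:program}.

The main difficulty is the lower bound. A draw from $N(0,\Gamma)$ is hard to
learn, but it need not describe valid probabilities, since its largest
coordinate grows with the dimension. Rescaling it would lose a logarithm. We
clip each coordinate at $3$ instead. Because $D_*$ is diagonal, the covariance
of the part removed is a small multiple of another feasible matrix. The
program itself then bounds the damage by a small fraction of $V_J$.

\section{Judge Noise and Test Size}
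\label{sec:cases}

\subsection{Noisy judges need fewer tests}
Let $1=\kappa_1\ge\kappa_2\ge\dots\ge\kappa_m\ge0$ be the eigenvalues of
\[
M_{il}=\sqrt{p_ip_l}\int K_iK_l/\bar K\,d\mu,
\]
where the integral is over $\{\bar K>0\}$. The nonzero ones are the canonical
correlations between two runs of the eval on the same change, so they
generalize its reliability ratio. Put $\bar\kappa=\sum_l\kappa_l$ and
\[
\Lambda(t)^2=\max\Big\{\sum_l\kappa_lz_l:\ 0\le z_l\le1/t,\ \sum_lz_l\le1\Big\}.
\]
For an integer $t\le m$, this is the average of the $t$ largest eigenvalues.
Call the eval \emph{symmetric} if $p$ is uniform, the output space is finite,
and a finite group acts transitively on both profiles and outputs while
preserving their joint law.

\begin{proposition}[Reliability bound]\label{prop:spectrum}
In Setting I, allow $n$ tests in expectation on any profiles, all with
standard error $s$, and put $t=n/(1+s^2)$. Then $V\le\Lambda(t)$. For a
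symmetric eval, $V\ge\Lambda(t)/\sqrt2$.
\end{proposition}

\noindent\emph{Proof.} Appendix~\ref{app:cases}.

For example, let a profile record whether a change truly improves each of $d$
criteria, with all $2^d$ patterns equally frequent. Let $d$ judges report
these bits independently, each with sensitivity and specificity
$(1+\lambda)/2$, where $0<\lambda\le1$. The parity functions are eigenvectors
of $M$, giving the eigenvalue $\lambda^{2r}$ with multiplicity $\binom dr$.
With perfect judges, $R^*$ is of order $\min\{1,\sqrt{2^d/t}\}$, so
exponentially many tests are needed. Now fix $\lambda<1$ and let $t=d^a$ for a
fixed non-integer $a>0$. As $d\to\infty$, all but a vanishing fraction of the
top $t$ eigenvalues equal $\lambda^{2\lceil a\rceil}$, so $R^*$ is of order
$\lambda^{\lceil a\rceil}$. Polynomially many tests then reach any fixed
excess risk. The noisy eval has a weaker optimal gate, but that gate is far
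cheaper to learn.

The eigenvalues do not determine $V$ in general. Every noiseless eval that
reveals the profile has $M=\Id$. With uniform frequencies,
$V\ge\min\{1,\sqrt{m/t}\}/\sqrt2$. If one profile has frequency
$1-\varepsilon$, testing only that profile gives
$V\le t^{-1/2}+\varepsilon$ for every $m$.

\subsection{Sign risk needs tests of several sizes}

\begin{proposition}[Three ways to spend a budget]\label{prop:rates}
Use the sign loss and allow tests on every profile.
\begin{enumerate}
\item Allow $n$ tests of one fixed standard error $s$. For a fixed eval and
all large $n$, $s/(3\sqrt{\log n})\le V\le3s/\sqrt{\log n}$.
\item Allow fixed-size tests with $s=2^{-l}$ for $0\le l\le\log_2n$, at
traffic cost $s^{-2}$ and with total traffic $n\ge1$. Then
$n^{-1/3}/3\le V\le C(\bar\kappa/n)^{1/3}$.
\item Allow extendable tests with $n\ge2$ measurements. Then
$V\le C\sqrt{\bar\kappa/n}\,\log n$.
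\end{enumerate}
Here $C$ is an absolute constant, and budgets hold in expectation.
\end{proposition}

\noindent\emph{Proof.} Appendix~\ref{app:cases}.

By Theorem~\ref{thm:main}, the same rates hold for $R^*$. A growing log of
equally sized experiments therefore improves the worst case very slowly,
whatever the eval and the estimator. A polynomial rate requires some much
larger tests. When the eval carries no information, part 3 is the rate of
\cite{gha}.

\section{Audits under Drift}
\label{sec:drift}

We now drop the assumption that past and future changes have the same law. In
each of $T$ rounds, an adversary who has seen all earlier rounds chooses a
profile $i_t$ and an effect law $Q^{(t)}$ satisfying
Assumption~\ref{a:effects}. The eval output $X_t\sim K_{i_t}$ and the effect
$\tau_t\sim Q^{(t)}$ are drawn independently. The rule sees $X_t$ and acts. It
may then audit the change, which reveals $i_t$ and one measurement of $\tau_t$
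with a fixed standard error $s$. The densities $K_i$ remain known. The
\emph{regret} is the expected average loss of the rule minus that of a fixed
gate on the same changes, maximized over all fixed gates. Define
\[
\Phi(n)=\max_{i_1,\dots,i_n}\ \frac1n\int\Big(\sum_{t=1}^nK_{i_t}(x)^2\Big)^{1/2}d\mu(x).
\]

\begin{theorem}[Audit rate under arbitrary drift]\label{thm:drift}
Let $1\le n\le T$ be an integer.
\begin{enumerate}
\item Under the value loss, a rule that audits each change independently with
probability $n/T$ has regret at most $6\sqrt{1+s^2}\,\Phi(n)$ against every
adversary. Under the sign loss, for each $J\ge0$ such a rule has regret at
most $C\{2^{-J}+\exp(4^Js^2/2)\,\Phi(n)\}$, where $C$ depends only on $\alpha$
and $B$.
\item Under the value loss, every rule limited to $n$ expected audits has
worst-case regret at least $\Phi(n)/180$, even over i.i.d.\ streams.
\end{enumerate}
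\end{theorem}

\noindent\emph{Proof.} Appendix~\ref{app:drift}.

For the value loss and fixed $s$, drift and reward hacking thus cost only a
constant factor over the worst stationary class. The Cauchy--Schwarz
inequality gives $\Phi(n)^2\le n^{-1}\int\max_iK_i\,d\mu$. Suppose the eval is
one score with normal noise $\sigma_S$, and true eval effects lie in an
interval of length $L$. The last integral is then at most
$1+L/(\sigma_S\sqrt{2\pi})$. Regret $\varepsilon$ under the value loss is
reached once
\[
n\ge36(1+s^2)\big(1+L/(\sigma_S\sqrt{2\pi})\big)/\varepsilon^2,
\]
and this number of audits does not grow with $T$.

\section{Discussion and Conclusion}

The worst-case difficulty of learning a gate is determined, up to constants,
by the law of the eval and the menu of tests. A team can therefore compare
evals and audit plans before it spends traffic. Whether the eval is useful for
its particular outcome must still be learned online.

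The results have limits. They treat the eval law and the profiles of tested
changes as known, which may take many eval runs, and the program grows with
the number of profiles. The constants apply to the excess risk. Where $V$
decreases slowly, a constant factor in risk can correspond to a large factor
in budget. The bounds concern the worst case, and adaptive testing may do much
better on a particular class. Inequality~\eqref{eq:region} has an additive
error, so it says little about very rare eval outputs. Finally, we have not
matched the drift bound for the sign loss for every eval. That question is
open, as is a constant-factor theory for logs in which each tested change has
only one noisy eval run.

\begin{thebibliography}{99}
\bibitem{source} M.~Schultzberg. When can you ship on evals alone? Trial-level
surrogacy for offline evaluation of LLM systems. arXiv:2610.10142, 2026.
\bibitem{daniels} M.~Daniels and M.~Hughes. Meta-analysis for the evaluation
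of potential surrogate markers. \emph{Statistics in Medicine} 16, 1997.
\bibitem{buyse} M.~Buyse, G.~Molenberghs, T.~Burzykowski, D.~Renard, and
H.~Geys. The validation of surrogate endpoints in meta-analyses of randomized
experiments. \emph{Biostatistics} 1, 2000.
\bibitem{bibaut} A.~Bibaut, W.~Chou, S.~Ejdemyr, and N.~Kallus. Learning the
covariance of treatment effects across many weak experiments.
arXiv:2402.17637, 2024.
\bibitem{dlm} D.~Donoho, R.~Liu, and B.~MacGibbon. Minimax risk over
hyperrectangles, and implications. \emph{Annals of Statistics} 18, 1990.
\bibitem{donoho} D.~Donoho. Statistical estimation and optimal recovery.
\emph{Annals of Statistics} 22, 1994.
\bibitem{jn} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery
from indirect observations. \emph{Mathematical Statistics and Learning} 1, 2018.
\bibitem{hpr} L.~Hu, C.~Peale, and O.~Reingold. Metric entropy duality and the
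sample complexity of outcome indistinguishability. \emph{ALT}, 2022.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum
problems. \emph{Canadian Journal of Mathematics} 12, 1960.
\bibitem{fan} J.~Fan. On the optimal rates of convergence for nonparametric
deconvolution problems. \emph{Annals of Statistics} 19, 1991.
\bibitem{gha} M.~Giles and A.-L.~Haji-Ali. Multilevel nested simulation for
efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty
Quantification} 7, 2019. arXiv:1802.05016.
\bibitem{wang} Y.~Wang, T.~Baharav, Y.~Han, J.~Jiao, and D.~Tse. Beyond the
best: Estimating distribution functionals in infinite-armed bandits.
\emph{NeurIPS}, 2022. arXiv:2211.01743.
\bibitem{kf} S.~Kakade and D.~Foster. Multi-view regression via canonical
correlation analysis. \emph{COLT}, 2007.
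\bibitem{zhai} R.~Zhai, B.~Liu, A.~Risteski, Z.~Kolter, and P.~Ravikumar.
Understanding augmentation-based self-supervised representation learning via
RKHS approximation and regression. \emph{ICLR}, 2024.
\bibitem{cls} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret
with label efficient prediction. \emph{IEEE Transactions on Information
Theory} 51, 2005.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{ICML}, 2003.
\bibitem{dhs} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods
for online learning and stochastic optimization. \emph{JMLR} 12, 2011.
\bibitem{chow} C.~Chow. On optimum recognition error and reject tradeoff.
\emph{IEEE Transactions on Information Theory} 16, 1970.
\bibitem{ls} R.~Liptser and A.~Shiryaev. \emph{Statistics of Random Processes
I}, second edition. Springer, 2001.
\end{thebibliography}

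\appendix
\numberwithin{equation}{section}
\section{Proofs}

Throughout, $c$ and $C$ are positive constants that depend at most on $\alpha$
and $B$ and may change between lines. We write $\|v\|_G=(v^\top Gv)^{1/2}$,
and $\phi_s$ for the $N(0,s^2)$ density. Integrals over eval outputs are with
respect to $\mu$. The level $J$ is fixed in
Appendices~\ref{app:saddle}--\ref{app:main}.

\subsection{The saddle point}
\label{app:saddle}
Call a matrix $G\in\cS$ \emph{$D$-small} if $D^{1/2}GD^{1/2}\preceq\Id$. The
identity $\Sigma_D=\Sigma^{1/2}(\Id+\Sigma^{1/2}D\Sigma^{1/2})^{-1}\Sigma^{1/2}$
shows that $0\preceq\Sigma_D\preceq\Sigma$ and that $\Sigma_D$ is $D$-small.
If $G$ is $D$-small, then $G^{1/2}DG^{1/2}\preceq\Id$, so $G_D\succeq G/2$.
Hence
\begin{equation}
\int\|k\|_G\le\sqrt2\,F(D,G)\qquad\text{for every $D$-small }G.
\label{eq:small}
\end{equation}

\begin{lemma}\label{lem:saddle}
The function $F$ is convex in $D$, concave in $\Sigma$, and has a saddle point
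$(D_*,\Sigma_*)$. Put $\Gamma=(\Sigma_*)_{D_*}$, $b(x)=\Gamma k(x)$, and
$r(x)=k(x)-D_*b(x)$. Then $\int\|k\|_\Gamma=V_J$, and
\begin{align}
\int\big(\|r\|_\Sigma^2+\|b\|_{D_*}^2\big)^{1/2}&\le V_J
\quad\text{for all }\Sigma\in\cS,\label{eq:opt1}\\
\int\|b\|_D&\le V_J\quad\text{for all }D\in\cD.\label{eq:opt2}
\end{align}
\end{lemma}

\begin{proof}
Since $\Sigma(\Id-D\Sigma_D)=\Sigma_D$, setting a gradient to zero gives
\begin{equation}
k^\top\Sigma_Dk=\min_z\big\{\|k-Dz\|_\Sigma^2+\|z\|_D^2\big\},
\quad\text{attained at }z=\Sigma_Dk.
\label{eq:var}
\end{equation}
So the integrand of $F$ is concave in $\Sigma$. For invertible $\Sigma$ and
$k\ne0$, the function
$1/(k^\top\Sigma_Dk)=\min\{z^\top(\Sigma^{-1}+D)z:k^\top z=1\}$ is positive
and concave in $D$. Its power $-1/2$ is therefore convex in $D$, and
continuity extends this to singular $\Sigma$. The integrand is at most
$\|k\|_1$, so $F$ is continuous. The minimax theorem on the compact convex
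sets $\cD$ and $\cS$ gives a saddle point, with value $V_J$.

Put $\gamma=k^\top\Gamma k$. By \eqref{eq:var},
$\gamma=\|r\|_{\Sigma_*}^2+\|b\|_{D_*}^2$. Differentiating
$\Sigma(\Id+D\Sigma)^{-1}$ shows that the differential of $k^\top\Sigma_Dk$ at
the saddle point is $r^\top(d\Sigma)r-b^\top(dD)b$.

For \eqref{eq:opt1}, let $\gamma_t$ be the value of $k^\top\Sigma_Dk$ at
$(D_*,(1-t)\Sigma_*+t\Sigma)$, and put $e=\|r\|_\Sigma^2+\|b\|_{D_*}^2$. Then
$\gamma_0'=e-\gamma$. The quotient $(\sqrt{\gamma_t}-\sqrt\gamma)/t$ has a
nonpositive integral. By concavity it increases as $t\downarrow0$ and is at
least $-\sqrt\gamma$. Where $\gamma>0$, its limit is
$(e-\gamma)/(2\sqrt\gamma)\ge\sqrt e-\sqrt\gamma$. Where $\gamma=0$, the limit
is nonnegative, and it is infinite if $e>0$. Monotone convergence gives
$\int(\sqrt e-\sqrt\gamma)\le0$.

For \eqref{eq:opt2}, define $\gamma_t$ along $((1-t)D_*+tD,\Sigma_*)$ instead.
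Where $\gamma=0$ we have $\Sigma_*k=0$, so $b=0$ and $\gamma_t=0$. Elsewhere,
by convexity, the quotient decreases to
$(\|b\|_{D_*}^2-\|b\|_D^2)/(2\sqrt\gamma)$ as $t\downarrow0$. Its integral is
finite and nonnegative for each $t$. Monotone convergence and
$\|b\|_{D_*}^2\le\gamma$ give
$\int_{\gamma>0}\|b\|_D^2/\sqrt\gamma\le V_J$. Now integrate
$2\|b\|_D\le\|b\|_D^2/\sqrt\gamma+\sqrt\gamma$.
\end{proof}

\subsection{Scores for the upper bound}
\label{app:upper}

\begin{lemma}\label{lem:upper}
For each $D\in\cD$ there is a feasible experiment, in which no test depends on
another, that produces a vector $S$ with the following property. For every
allowed $Q$ there is a vector $f$ with
\[
\|f\|_\infty\le C_0,\qquad
\Big|u(Q_i)-\sum_j2^{-j}f_{ij}\Big|\le\delta_J,\qquad
\E S=Df,\qquad \Cov(S)\preceq C_0^2D.
\]
In Setting I, $C_0=1$ and $\delta_J=0$. In Settings II and III, $C_0\le C$ and
$\delta_J\le C2^{-J}$.
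\end{lemma}

\begin{proof}
\emph{Fixed-size tests.} It suffices to construct, from one measurement $Y$ on
profile $i$ with standard error $s$, scores $Z_j$ such that
\begin{equation}
\E Z_j=f_{ij},\qquad
\E\Big(\sum_jv_jZ_j\Big)^2\le C_0^2\sum_j\frac{v_j^2}{I_j(s)}
\quad\text{for all }v,
\label{eq:scores}
\end{equation}
where $f$ has the first two stated properties and does not depend on $s$. To
see this, write $D=D(\nu)$ and run each test $e$ an independent
Poisson$(\nu_e)$ number of times. Let $S_{ij}$ be the sum of $I_j(s_e)Z_j$
over the tests on profile $i$. Then $\E S=Df$. The variance formula for a
compound Poisson sum gives
\[
\Var(v^\top S)\le C_0^2\sum_e\nu_e\sum_jv_{i(e)j}^2I_j(s_e)=C_0^2\|v\|_D^2.
\]

In Setting I take $Z_0=-Y$ and $f_{i0}=u(Q_i)$.

In Setting II, fix a smooth real even function $\chi$ that equals $1$ on
$[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Let $\rho$ have Fourier
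transform $\chi$. Put
\[
H_j(y)=\int_{2^jy}^\infty\rho(z)\,dz,\qquad h_0=H_0,\qquad
h_j=H_j-H_{j-1}\quad(j\ge1).
\]
By scaling, $\|H_j-1_{(-\infty,0]}\|_{L^1}\le C2^{-j}$. For $j\ge1$ we have
$h_j(y)=h_1(2^{j-1}y)$ and
$\hat h_1(\xi)=(\chi(\xi)-\chi(\xi/2))/(\mathrm{i}\xi)$. Thus
$\|h_j\|_{L^1}+\|h_j\|_{L^2}^2\le C2^{-j}$, and $\hat h_j$ is supported on
$2^{j-3}\le|\xi|\le2^{j-1}$. Define $f_{ij}=2^j\int h_j\,dQ_i$. The density
bound gives $|f_{ij}|\le C$. It also shows that
$\sum_j2^{-j}f_{ij}=\int H_J\,dQ_i$ is within $C2^{-J}$ of $u(Q_i)$.

For $j\ge1$, let $h_{j,s}$ have transform $\hat h_j(\xi)e^{s^2\xi^2/2}$. Let
$h_{0,s}(y)=\int_y^\infty\rho_s$, where
$\hat\rho_s(\xi)=\chi(\xi)e^{s^2\xi^2/2}$. Then $h_{j,s}*\phi_s=h_j$ for all
$j$, so $Z_j=2^jh_{j,s}(Y)$ has mean $f_{ij}$. At level zero,
\[
|Z_0|\le\|\rho_s\|_{L^1}\le C\big(\|\hat\rho_s\|_{L^2}+\|\hat\rho_s'\|_{L^2}\big)
\le C(1+s^2)e^{s^2/8}\le CI_0(s)^{-1/2}.
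\]
The density of $Y$ is at most $B$, and each frequency lies in at most three of
the supports above. Plancherel's theorem gives
\[
\E\Big(\sum_{j\ge1}v_jZ_j\Big)^2\le3B\sum_{j\ge1}v_j^24^j\|h_{j,s}\|_{L^2}^2
\le C\sum_{j\ge1}v_j^22^je^{4^js^2}.
\]
These two bounds prove \eqref{eq:scores}.

\emph{Extendable tests.} We use the multilevel idea of \cite{gha}. Let $W_t$
be the sum of the first $t$ measurements of a change. The level-$j$ rule stops
at the first $l\in\{0,\dots,j\}$ with $|W_{4^l}|\ge(j-l)2^l$ and reports
$L_j=1\{W_{4^l}\le0\}$. A wrong report at stage $l$ requires a standard normal
variable to be at least $j-l+2^l|\tau|$. Integrating the normal tail bound
against a density at most $B$ gives
\[
\Prob(L_j\ne1\{\tau\le0\})\le C\sum_{l\le j}2^{-l}e^{-(j-l)^2/2}\le C2^{-j}.
\]
The average $W_{4^l}/4^l$ also has density at most $B$, so the rule continues
past stage $l$ with probability at most $2B(j-l)2^{-l}$. Its expected number
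of measurements is at most $1+C\sum_{l<j}(j-l)2^l\le C_12^j$, for a constant
$C_1$ depending only on $B$.

The level-$(j-1)$ rule stops no later on the same data. Put $Z_0=L_0$,
$Z_j=2^j(L_j-L_{j-1})$, and $f_{ij}=\E Z_j$ under profile $i$. Then
$|f_{ij}|\le C$ and $\E Z_j^2\le C2^j$. Also $\sum_j2^{-j}f_{ij}=\E L_J$ is
within $C2^{-J}$ of $u(Q_i)$. For each $(i,j)$, run the level-$j$ rule on an
independent Poisson$(2^jD_{ij}/C_1)$ number of fresh changes of profile $i$.
The expected cost is at most $\sum4^jD_{ij}\le n$. Let $S_{ij}$ be $C_12^{-j}$
times the sum of their scores $Z_j$. These sums are independent, with means
$D_{ij}f_{ij}$ and variances at most $CD_{ij}$.
\end{proof}

\subsection{A family for the lower bound}
\label{app:lower}
Put $u_0=0$ under the value loss and $u_0=\alpha$ under the sign loss.

\begin{lemma}\label{lem:lower}
There are allowed laws $Q^f$, indexed by vectors with $\|f\|_\infty\le1$, with
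the following properties. First,
\[
u(Q_i^f)=u_0+c_0\sum_j2^{-j}f_{ij},
\]
and every action other than shipping has expected loss at least $u_0$ in every
profile. Second, let $P_f$ be the law of the transcript of a feasible
procedure under $Q^f$. There is $D_f\in\cD$, measurable in $f$, such that
\[
\KL(P_f\,\|\,P_{f'})\le\tfrac12\|f'-f\|_{D_f}^2\quad\text{for all }f'.
\]
Here $c_0=1/\sqrt2$ in Setting I. Otherwise $c_0>0$ depends only on $\alpha$
and $B$.
\end{lemma}

\begin{proof}
By the chain rule, the divergence between transcripts is the expectation under
$P_f$ of the sum of the conditional divergences of the measurements. We bound
one measurement on profile $i$, and write $v_j=f'_{ij}-f_{ij}$. For fixed-size
tests a bound of $\frac12\sum_jI_j(s)v_j^2$ suffices. We can then take
$D_f=D(\nu)$, where $\nu\in\cN$ holds the expected counts under $P_f$.

\emph{Setting I.} Take $Q_i^f=N(-f_{i0}/\sqrt2,\,1/2)$. One test has
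divergence $v_0^2/(2+4s^2)\le\frac12I_0(s)v_0^2$.

\emph{Setting II.} Let $q_0$ be a Cauchy density with scale at least $1$,
maximum at most $B/2$, and mass $\alpha$ on $(-\infty,0]$. Then
$q_0(y)\ge c/(1+y^2)$ and $|q_0'|\le q_0$. Choose a real even Schwartz
function $\Psi$ with $\Psi(0)=1$ whose transform is supported on
$2\le|\xi|\le4$. Put $\psi=\Psi'$ and $\psi_j(y)=\psi(2^jy)$. Then
$\int\psi_j=0$ and $\int_{-\infty}^0\psi_j=2^{-j}$. Since
$|\psi(y)|\le C\min(|y|,y^{-2})$, we have $\sum_j|\psi_j(y)|\le C/(1+y^2)$.
Let $Q_i^f$ have density
\[
q^f=q_0+c_0\sum_jf_{ij}\psi_j.
\]
For small $c_0$ we have $q_0/2\le q^f\le3q_0/2\le B$ and
$u(Q_i^f)\le1-\alpha$. This proves the first property. The constants $C$ below
do not depend on $c_0$.

Jensen's inequality gives $q_0*\phi_s(y)\ge c/(1+s^2+y^2)$. Put
$\zeta=\sum_jv_j\psi_j$ and $G(\xi)=\hat\zeta(\xi)e^{-s^2\xi^2/2}$. Bounding
the divergence by the chi-square distance and using Plancherel's theorem,
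\[
\KL(q^f*\phi_s\,\|\,q^{f'}*\phi_s)
\le Cc_0^2\int(1+s^2+y^2)(\zeta*\phi_s)^2dy
\le Cc_0^2\int\big\{(1+s^2)|G|^2+|G'|^2\big\}d\xi.
\]
On the band $2^{j+1}<|\xi|<2^{j+2}$ only level $j$ contributes, and
$|\hat\zeta|+|\hat\zeta'|\le C2^{-j}|v_j|$. The last integrand there is at
most
\[
C4^{-j}v_j^2(1+s^2\xi^2)^2e^{-s^2\xi^2}\le C4^{-j}v_j^2e^{-4^js^2}.
\]
The band has length $2^{j+2}$, so
\begin{equation}
\KL(q^f*\phi_s\,\|\,q^{f'}*\phi_s)\le Cc_0^2\sum_jI_j(s)v_j^2.
\label{eq:klfixed}
\end{equation}
A small enough $c_0$ gives the required bound.

\emph{Setting III.} Use the same family. We show that a measurement of a
change already measured $t$ times has conditional divergence at most
\begin{equation}
\tfrac12\sum_j\lambda_j(t)4^{-j}v_j^2,\qquad
\lambda_j(t)\ge0,\quad\sum_j\lambda_j(t)\le1,
\label{eq:klseq}
\end{equation}
with weights that depend only on $t$. We can then let $(D_f)_{ij}$ be $4^{-j}$
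times the expected sum of $\lambda_j(t)$ over the measurements on profile $i$.
The budget gives $D_f\in\cD$.

For $t=0$ and small $c_0$, \eqref{eq:klseq} follows from \eqref{eq:klfixed},
because $\sum_j4^jI_j(1)<\infty$. Let $t\ge1$. The likelihood of the
transcript factors over changes, so the posterior of this change's effect
depends only on its own measurements. View the next measurement as the
increment over $[t,t+1]$ of a Brownian motion $W$ with drift $\tau$. In its
own filtration, $W$ is a diffusion with unit variance whose drift is the
posterior mean of $\tau$. The divergence between two such path laws is half
the expected integral of the squared difference of their drifts, when that
difference is bounded \cite[Chapter~7]{ls}. It bounds the divergence of the
increment.

At time $w\in[t,t+1]$, put $s=w^{-1/2}\le1$, $y=W_w/w$, and $a=q^f*\phi_s$.
The posterior mean under $f$ is $y+s^2a'(y)/a(y)$. With
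$\delta=c_0\,\zeta*\phi_s$, the two drifts differ by
\[
s^2\,\frac{\delta'-\delta a'/a}{a+\delta}.
\]
Both $a$ and $a+\delta$ are at least $\frac12q_0*\phi_s\ge c/(1+y^2)$. Put
$\sigma_j=2^js$, so that $\psi_j*\phi_s(y)=(\psi*\phi_{\sigma_j})(2^jy)$.
Integrating by parts twice in the Fourier integral over $2\le|\xi|\le4$ gives
\[
\big|(\psi_j*\phi_s)^{(l)}(y)\big|\le\frac{C2^{jl}e^{-\sigma_j^2}}{1+y^2},
\qquad l=0,1.
\]
Together with $|q_0'|\le q_0$, this gives
$|a'|/a\le C(1+\sum_j2^je^{-\sigma_j^2})\le C/s$. The drifts therefore differ
by at most
\[
Cc_0s^2\sum_j|v_j|(2^j+1/s)e^{-\sigma_j^2}
=Cc_0\sum_j2^{-j}|v_j|\,\omega_j,\qquad
\omega_j=(\sigma_j^2+\sigma_j)e^{-\sigma_j^2}.
\]
The $\sigma_j$ form a geometric sequence, so $\sum_j\omega_j\le C$. By
Cauchy--Schwarz, the squared difference is at most
$Cc_0^2\sum_j\omega_j4^{-j}v_j^2$. Integrating over $w$ and taking $c_0$ small
proves \eqref{eq:klseq}.
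\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Upper bound.} Apply Lemma~\ref{lem:upper} with $D=D_*$. The estimate
\eqref{eq:rule} is $\hat U=b^\top S$. Put $\Sigma=ff^\top/C_0^2\in\cS$. Then
\[
\E(\hat U-k^\top f)^2=(r^\top f)^2+\Var(b^\top S)
\le C_0^2\big(\|r\|_\Sigma^2+\|b\|_{D_*}^2\big).
\]
Also $\int|U-k^\top f|\le\delta_J$. By \eqref{eq:opt1},
$\E\int|\hat U-U|\le C_0V_J+\delta_J$. Under the value loss, the actions have
loss densities $U$ and $0$, so the plug-in gate has
$\cE\le\int|\hat U-U|$. Under the sign loss they are $U$, $\alpha\bar K$, and
$\bar K-U$, so $\cE\le2\int|\hat U-U|$. This proves the upper bounds.

\emph{Lower bound.} Draw $g\sim N(0,\Gamma)$. Let $\bar g$ be $g$ with each
coordinate clipped to $[-3,3]$, and put $\tilde g=g-\bar g$. Run any feasible
procedure on the laws $Q^f$ of Lemma~\ref{lem:lower} with $f=\bar g/3$. Let
its gate ship at $x$ with probability $(1-\pi(x))/2$, so that $|\pi|\le1$.

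Put $\Delta=U-u_0\bar K=c_0k^\top\bar g/3$. The gate has loss density at least
$u_0\bar K+\Delta(1-\pi)/2$. The optimal gate has loss density
$u_0\bar K+\min(\Delta,0)$. Hence $\cE\ge\frac12\int(|\Delta|-\pi\Delta)$, and
\begin{equation}
\E[\cE]\ge\frac{c_0}6\int\Big\{\E|k^\top g|-\E[\pi\,k^\top g]-2\E|k^\top\tilde g|\Big\}.
\label{eq:three}
\end{equation}
The first term integrates to $\sqrt{2/\pi}\,V_J$.

For the second term, fix $x$. For any vector $z$, let $H(z)$ be the
expectation of $\pi(x)$ under $P_{\bar z/3}$, where $\bar z$ is the clipped
vector. Clipping is $1$-Lipschitz in each coordinate and $D_f$ is diagonal.
Pinsker's inequality and Lemma~\ref{lem:lower} therefore give
\[
|H(g+tb)-H(g)|\le\tfrac13|t|\,\|b\|_{D_f}.
\]
Since $b=\Gamma k$, the normal change of measure gives
$\E H(g+tb)=\E[H(g)\exp(tk^\top g-t^2\|k\|_\Gamma^2/2)]$. Differentiating at
$t=0$ and using Jensen's inequality,
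\[
\E[\pi\,k^\top g]=\E[H(g)\,k^\top g]\le\tfrac13\E\|b\|_{D_f}
\le\tfrac13\|b\|_{\bar D},\qquad\bar D=\E D_f\in\cD.
\]
The matrix $\bar D$ does not depend on $x$. By \eqref{eq:opt2},
$\int\E[\pi\,k^\top g]\le V_J/3$.

For the third term, put $\eta^2=\Prob(|N(0,1)|>3)$, so that $\eta<0.052$. Let
$\Pi$ be the random diagonal matrix with entries $1\{|g_{ij}|>3\}$. Each
coordinate of $g$ has variance at most $1$, so $\E\Pi\preceq\eta^2\Id$. The
vector $\tilde g$ has mean zero by symmetry. Let $\tilde\Gamma$ be its
covariance. The Gaussian Poincar\'e inequality gives
\[
v^\top\tilde\Gamma v=\Var(v^\top\tilde g)\le\E\|\Pi v\|_\Gamma^2
\quad\text{for every }v.
\]
Coordinate vectors $v$ show that the diagonal of $\tilde\Gamma$ is at most
$\eta^2$. Now take $v=D_*^{1/2}z$. The matrices $\Pi$ and $D_*$ commute and
$\Gamma$ is $D_*$-small, so the right side is at most
$\E\|\Pi z\|_2^2\le\eta^2\|z\|_2^2$. Thus $\tilde\Gamma/\eta^2$ is
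$D_*$-small. By \eqref{eq:small} and the saddle property,
\[
\int\E|k^\top\tilde g|\le\int\|k\|_{\tilde\Gamma}\le\sqrt2\,\eta\,V_J.
\]
Since $\sqrt{2/\pi}-1/3-2\sqrt2\,\eta>0.3$, \eqref{eq:three} gives
$\E[\cE]\ge c_0V_J/20$. The worst-case risk is at least this average. In
Setting I, $c_0/20>1/30$. In the other settings, letting $J\to\infty$ in both
bounds completes the proof. \hfill$\square$

\subsection{Proof of Propositions~\ref{prop:spectrum} and~\ref{prop:rates}}
\label{app:cases}

\emph{Proposition~\ref{prop:spectrum}.} Let $P=\mathrm{diag}(p)$ and take
$D=tP$. For a $D$-small $G$, the matrix $A=P^{1/2}GP^{1/2}$ satisfies
$0\preceq A\preceq\Id/t$ and $\tr A\le1$. By Cauchy--Schwarz,
\begin{equation}
\int\|k\|_G\le\Big(\int\|k\|_G^2/\bar K\Big)^{1/2}=\tr(AM)^{1/2}\le\Lambda(t).
\label{eq:cs}
\end{equation}
The last step takes $z_l$ to be the diagonal of $A$ in an eigenbasis of $M$.
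Applying \eqref{eq:cs} to $G=\Sigma_D$ gives $V\le\Lambda(t)$.

For a symmetric eval, take $\mu$ to be counting measure. The function
$\max_\Sigma F(D,\Sigma)$ is convex, invariant under the group, and
nonincreasing in $D$. It is therefore minimized at $D=tP$. Choose a maximizer
$z$ in the definition of $\Lambda(t)$ that is constant across equal
eigenvalues. Let $A$ have the eigenvectors of $M$ and the eigenvalues $z_l$.
It is invariant, so its diagonal entries equal $\tr A/m\le1/m$. Hence $G=mA$
is $D$-small. Both $\|k(x)\|_G$ and $\bar K(x)$ are constant in $x$, so
equality holds throughout \eqref{eq:cs}. Now \eqref{eq:small} gives
$V\ge\Lambda(t)/\sqrt2$. \hfill$\square$

\medskip
\emph{Proposition~\ref{prop:rates}.} Suppose a design has $D_{ij}\ge p_it_j>0$
for $j\le J$. Split $k$ into its parts $k_1$ on levels up to $J$ and $k_2$ on
higher levels. Every $D$-small $G$ satisfies
$\|k_1\|_G^2\le\sum_{i,\,j\le J}k_{ij}^2/D_{ij}$ and
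$\|k_2\|_G\le\|k_2\|_1$. Cauchy--Schwarz gives
$\int(\sum_ip_iK_i^2)^{1/2}\le\sqrt{\bar\kappa}$. Hence
\begin{equation}
V\le\Big(\bar\kappa\sum_{j\le J}4^{-j}/t_j\Big)^{1/2}+2^{-J}.
\label{eq:rateup}
\end{equation}
Conversely, suppose every design has $\sum_iD_{ij}\le1$ at some level $j$. The
matrix with ones on the level-$j$ block and zeros elsewhere is then $D$-small
for every design, and \eqref{eq:small} gives
\begin{equation}
V\ge2^{-j}/\sqrt2.
\label{eq:ratelow}
\end{equation}

For part 1, take $t_j=nI_j(s)$ and the largest $J$ with
$4^Js^2\le\frac12\log n$. Then \eqref{eq:rateup} is at most
$\sqrt{2\bar\kappa}\,n^{-1/4}+2\sqrt2\,s/\sqrt{\log n}$. For the lower bound,
use \eqref{eq:ratelow} with the smallest $j$ such that $4^js^2\ge\log n$.

For part 2, we have $s^2I_j(s)\le8^{-j}$ for all $s$. So \eqref{eq:ratelow}
applies to the smallest $j$ with $8^j\ge n$. The upper bound follows from
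$V\le2$ if $n\le\bar\kappa$. Otherwise take
$J=\lfloor\frac13\log_2(n/\bar\kappa)\rfloor$. For each $j\le J$, spend
traffic $n2^{(j-J)/2}/4$ on tests with $s=2^{-j}$, in proportion to $p$. The
total is below $n$, and we may take $t_j=n2^{(j-J)/2}8^{-j}/(4e)$. Then
\eqref{eq:rateup} is at most $C(\bar\kappa2^J/n)^{1/2}+2^{-J}$.

For part 3, take $t_j=n4^{-j}/(J+1)$ and $J=\lceil\frac12\log_2n\rceil$ in
\eqref{eq:rateup}, and use $\bar\kappa\ge1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:drift}}
\label{app:drift}
Put $G(n)=n\Phi(n)$ and $G(0)=0$. This function is nondecreasing and
subadditive.

\emph{Part 1.} The vector of expected action losses in round $t$ is $(u,0)$
under the value loss and $(u,\alpha,1-u)$ under the sign loss, where
$u=u(Q^{(t)})$. Form an estimate $\hat\ell_t$ by replacing $u$ with
$\sum_j2^{-j}Z_j$, using the scores in \eqref{eq:scores}. Given the past and
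the adversary's choice, each coordinate has bias at most $\delta_J$, and
$\E\|\hat\ell_t\|_2^2\le\beta^2$. Here $\beta^2=1+s^2$ under the value loss
and $\beta^2=C\exp(4^Js^2)$ under the sign loss.

Let $\xi_t$ indicate an audit, put $q=n/T$, and define
$g_t(x)=\xi_tK_{i_t}(x)\hat\ell_t/q$. For each $x$ separately, update the
action probabilities $\pi_t(x)$ by a projected gradient step on the simplex.
Use step size $\eta_t=(\sum_{l\le t}\|g_l(x)\|_2^2)^{-1/2}$, and skip rounds
while this sum is zero. Projection is nonexpansive, so for any fixed $\pi(x)$,
\[
\langle g_t,\pi_t-\pi\rangle\le
\frac{\|\pi_t-\pi\|_2^2-\|\pi_{t+1}-\pi\|_2^2}{2\eta_t}+\frac{\eta_t}2\|g_t\|_2^2.
\]
The simplex has squared diameter $2$. Summing gives
\begin{equation}
\sum_t\langle g_t(x),\pi_t(x)-\pi(x)\rangle\le2\Big(\sum_t\|g_t(x)\|_2^2\Big)^{1/2}.
\label{eq:ogd}
\end{equation}
Put $a_t=\xi_tK_{i_t}(x)^2$ and $A_t=\sum_{l\le t}a_l$, and omit terms with
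$a_t=0$. Both quantities are fixed before the measurement in round $t$. We
have
\[
\sum_ta_t\|\hat\ell_t\|_2^2\le\sqrt{A_T}\sum_t\frac{a_t\|\hat\ell_t\|_2^2}{\sqrt{A_t}},
\qquad\sum_t\frac{a_t}{\sqrt{A_t}}\le2\sqrt{A_T}.
\]
Cauchy--Schwarz then gives
$\E(\sum_ta_t\|\hat\ell_t\|_2^2)^{1/2}\le\sqrt2\,\beta\,\E\sqrt{A_T}$. Let $N$
be the number of audits. Then $\int\sqrt{A_T}\le G(N)\le(1+N/n)G(n)$, whose
expectation is $2G(n)$. Take expectations in \eqref{eq:ogd}, integrate over
$x$, and divide by $T$. Since $\pi_t$ depends only on earlier rounds, the
regret is at most $4\sqrt2\,\beta\,\Phi(n)+2\delta_J$. This proves both
bounds.

\emph{Part 2.} Take a list $i_1,\dots,i_n$ attaining $G(n)$. Let $m_i$ be the
multiplicity of profile $i$ in it. Consider Setting I on the listed profiles,
with $p_i=m_i/n$ and a budget of $n$ tests of standard error $s$. Every design
has $\sum_iD_{i0}\le n$. Call $i$ heavy if $D_{i0}>4m_i$, and light otherwise.

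Heavy profiles occupy fewer than $n/4$ places in the list. Repeating those
places four times doubles their integral and gives a list of length at most
$n$. Hence $\int(\sum_{\text{heavy}}m_iK_i^2)^{1/2}\le G(n)/2$, and so
$\int(\sum_{\text{light}}m_iK_i^2)^{1/2}\ge G(n)/2$. The diagonal matrix
$\Sigma$ with entries $1/(4m_i)$ on light profiles and $0$ on heavy profiles
is $D$-small, and $\int\|k\|_\Sigma\ge\Phi(n)/4$. By \eqref{eq:small},
$V\ge\Phi(n)/(4\sqrt2)\ge\Phi(n)/6$.

Any online rule with $n$ expected audits gives a feasible procedure for this
class. Simulate $T$ independent profiles and eval outputs from $(p,K)$. Answer
each audit with a real test on that profile, which has the correct law by
Assumption~\ref{a:eval}. Return the gate used in a uniformly chosen round. Its
expected excess risk equals the regret of the rule on the i.i.d.\ stream. By
Theorem~\ref{thm:main}, the supremum of this risk over $Q$ is at least
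$V/30\ge\Phi(n)/180$. \hfill$\square$

\end{document}
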